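\documentclass[onecolumn,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hp}{\mathbb{H}}
\newcommand{\Hc}{\widehat{\mathbb{H}}}
\newcommand{\Ext}{\mathcal{E}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\co}{\overline{\operatorname{co}}\,}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Localisation transition in spread-out sparse long-range hopping models\\ for every exponent $0<\mu<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study sparse random matrices on the line in which sites at distance $\ell$ are coupled with a probability decaying as $\ell^{-1-\mu}$ beyond a range $W$. The mean degree and the hopping amplitudes are bounded, and the diagonal disorder has a bounded, compactly supported density. For every $\mu\in(0,1)$, we prove that each compact interval in the extended phase of the associated Poisson tree carries purely absolutely continuous spectrum on the infinite cluster, once $W$ is large. The disorder need not be weak. In such an interval, and for large $W$, most eigenvectors on the large clusters of the matrix of size $N=2^kW\to\infty$ occupy a number of sites proportional to $N$. As $W\to\infty$, the order parameter converges locally in $L^1$ to that of the tree. High energies are localised, so the two phases coexist when the mean degree, and then $W$, are large. This establishes for spread-out matrices the transition predicted by Cao, Rosso, Bouchaud and Le Doussal, in the whole predicted range of exponents.
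\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
Disorder can trap a quantum particle \cite{Anderson}. The difficult half of a localisation transition is usually to show that it sometimes fails to do so. Extended states have been constructed on regular trees \cite{Klein,ASW,FHS,AW} and on Galton--Watson trees \cite{Bordenave,AB}. Mobility edges have been located for L\'evy matrices and for Bethe lattices of large degree \cite{ABL,AL}. On $\Z^d$ with $d\ge3$, a recent preprint obtains absolutely continuous spectrum at weak disorder \cite{OpenAI}.

In one dimension, extended states are expected when the hopping has a sufficiently long range. For Gaussian banded matrices with variance $\ell^{-1-\mu}$ at distance $\ell$, they are predicted when $\mu<1$ \cite{Mirlin}. In this regime Fan, Yang and Yin proved that the localisation length exceeds every power of the band width \cite{FYY}. Von Soosten and Warzel obtained continuous spectrum for a hierarchical version, in a range of exponents \cite{vSW}. These models are dense.

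Cao, Rosso, Bouchaud and Le Doussal \cite{CRBL} proposed a sparse counterpart, in which $\ell^{-1-\mu}$ is the \emph{probability} of a matrix element of order one. It is an Anderson model on a long-range percolation graph. From a heuristic block diagonalisation and from simulations, they predicted a transition with mobility edges for every $\mu\in(0,1)$. They also asked whether the edges can be computed as they are on a tree, and whether an extended but multifractal phase exists. The range of exponents has since been questioned. Simulations of a version without diagonal disorder find a transition near $\mu=0.8$, and it has been suggested that sparseness lowers the threshold \cite{SPED}. On the rigorous side, the integrated density of states of such operators was constructed in \cite{ASV}.

In this work we prove the prediction, for all $\mu\in(0,1)$, for \emph{spread-out} matrices with diagonal disorder of bounded density. In these matrices the mean degree stays bounded and the power law sets in at a large but fixed distance $W$. Locally the graph then resembles a Poisson tree. We show that the extended phase of the tree, whatever it is, is inherited by the operator on $\Z$ as $W$ grows. In the same regime most eigenvectors of the large clusters fill a positive fraction of the volume.

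The main tool is a finite-size criterion for delocalisation. A block of $L$ sites has about $L^{1-\mu}$ outgoing edges, which broaden its levels by $\eta\approx L^{-\mu}$. The usual concentration bound for the resolvent has error $L^{-1/2}\eta^{-1}$, and gives nothing when $\mu\ge1/2$. We therefore do not try to show that a block is self-averaging. We replace its outgoing edges by \emph{leads}, and measure its delocalisation for the \emph{worst} distribution of leads, chosen with full knowledge of the block. This worst-case quantity is almost increasing with the scale. The scheme resembles the renormalisation of long-range percolation \cite{NS,Berger}, although quantum transport has no monotonicity in the edges. It also borrows two ideas from random matrix theory: replacing edges by tree self-energies \cite{BHY}, and following the characteristics of a matrix flow \cite{vSW} (see \cite{HK} for a flow on sparse graphs).

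Section \ref{sec:definition} defines the model and states the results. As a preparation, section \ref{sec:tree} shows that the extended phase of the tree is stable. Section \ref{sec:block} contains the block argument. Section \ref{sec:LT} derives the spectral consequences and treats the localised states. Two auxiliary arguments are placed in the appendices.

\section{Spread-out sparse matrices}\label{sec:definition}
\subsection{Definition}
Fix $\mu\in(0,1)$ and $D>0$. For an integer $W\ge1$ and distinct $x,y\in\Z$, put
\begin{equation}\label{eq:g}
\frac1{g_{xy}}=\frac DW\,\varphi\Big(\frac{x-y}W\Big),\qquad \varphi(t)=\frac\mu2(1+|t|)^{-1-\mu}.
\end{equation}
Then $\int\varphi=1$ and $\sum_y1/g_{xy}\le D$. Join each pair independently with probability $1-e^{-1/g_{xy}}$. The real symmetric matrix $Q$ has entries $Q_{xx}=V_x$, $Q_{xy}=J_{xy}$ on the edges, and $0$ elsewhere. We assume throughout that
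\begin{itemize}
\item the $V_x$ are i.i.d., with a bounded density supported in $[-b,b]$;
\item the $J_{xy}$ are i.i.d., with $0<|J|\le1$ (the choice $J\equiv1$ is allowed);
\item the graph, the $V_x$ and the $J_{xy}$ are independent.
\end{itemize}
Since $g_{xy}=\beta(W+|x-y|)^{1+\mu}$ with $\beta=2/(\mu DW^\mu)$, this is the randomised sparse matrix of \cite{CRBL}, regularised near the diagonal so that it stays sparse as $\beta\to0$.

Almost surely $Q$ is essentially self-adjoint (appendix \ref{sec:degree}) and the graph has at most one infinite cluster $\mathcal C_\infty$ \cite{AKN}. We write $Q^N$ for the restriction of $Q$ to $\{1,\dots,N\}$, where $N/W$ is always a power of two.

For $z=E+i\eta$ in the upper half-plane $\Hp$, let $G=(Q-z)^{-1}$. The \emph{field} at $x$ is
\[
w_x=V_x-1/G_{xx}.
\]
It lies in $\Hp$ and does not depend on $V_x$. Let $\Hc$ be the closure of $\Hp$ in the Riemann sphere, with chordal metric $\chi$. Laws on $\Hc$ form a compact space for the associated Wasserstein distance $d$. The assumption on $V$ gives, for $0<s<1$, complex $\alpha,\alpha'$ and $w\in\Hp$,
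\begin{equation}\label{eq:wegner}
\E|\alpha+\alpha'V|^{-s}\le C_s(|\alpha|+|\alpha'|)^{-s},\qquad \E\im\frac1{V-w}\le C.
\end{equation}

\subsection{The Poisson tree}
As $W\to\infty$, the graph converges locally to the Galton--Watson tree with Poisson$(D)$ offspring. Let $\theta$ be its survival probability, $\Gamma(z)$ its root Green function, and $\nu_z$ the law of its root field. For $\im z\ge0$ and a law $\nu$ on $\Hc$, let $\Phi_z\nu$ be the law of
\begin{equation}\label{eq:cavity}
z+\sum_{j=1}^{\mathrm{Poisson}(D)}\frac{J_j^2}{V_j-w_j},
\end{equation}
where all variables are independent and $w_j\sim\nu$. Since $V$ has a density, the sum is finite and $\Phi_z\nu$ is jointly continuous in $(z,\nu)$. For $z\in\Hp$ we have the cavity equation $\nu_z=\Phi_z\nu_z$ \cite{ATA}. The \emph{extended phase} of the tree is
\begin{equation}\label{eq:Ext}
\Ext=\Big\{E:\ \limsup_{\eta\downarrow0}\int\frac{\im w}{1+|w|^2}\,\nu_{E+i\eta}(\dif w)>0\Big\}.
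\end{equation}
Up to a null set, it is the set where $\im\Gamma(E+i0)>0$ with positive probability.

\begin{theorem}\label{thm:tree}
The set $\Ext$ is open, and $z\mapsto\nu_z$ extends continuously to $\Hp\cup\Ext$. There is an absolute constant $C_*$ such that $\Ext\ne\emptyset$ whenever $D\,\E J^2\ge C_*(1+b)$.
\end{theorem}

\subsection{Main results}
As an order parameter we use
\[
M_W(E)=\E\sqrt{\im G_{00}(E+i0)},\qquad M_\infty(E)=\lim_{\eta\downarrow0}\E\sqrt{\im\Gamma(E+i\eta)} .
\]
The function $M_\infty$ is positive exactly on $\Ext$.

\begin{theorem}[Localisation transition]\label{thm:main}
Let $\mu\in(0,1)$ and $D>0$.
\begin{enumerate}
\item[(a)] Let $I\subset\Ext$ be compact and $W$ sufficiently large. Almost surely $\mathcal C_\infty$ exists and, for every $x\in\mathcal C_\infty$, the spectral measure of $Q$ at $x$ is equivalent to Lebesgue measure on $I$.
\item[(b)] $M_W\to M_\infty$ in $L^1_{\rm loc}(\R)$ as $W\to\infty$.
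\item[(c)] There is $E_*$, independent of $W$, such that $Q$ almost surely has pure point spectrum outside $[-E_*,E_*]$. When $\mathcal C_\infty$ exists, the spectrum of $Q$ on it is unbounded.
\end{enumerate}
\end{theorem}

Thus, if $D\,\E J^2\ge C_*(1+b)$ and $W$ is large, the infinite cluster carries both an interval of purely absolutely continuous spectrum and a non-empty pure point region. Part (b) locates the transition in the limit $W\to\infty$.

These statements rest on a local law that holds down to a constant multiple of the level spacing. Let $\nu^N_z$ be the law of the field of $Q^N$ at a uniformly chosen site.

\begin{theorem}[Local law]\label{thm:local}
Let $I\subset\Ext$ be compact and $\epsilon>0$. There are $W_0$ and $T$ such that, for each $W\ge W_0$ and all large $N=2^kW$,
\[
d(\nu^N_{E+i\eta},\nu_{E+i\eta})\le\epsilon\qquad(E\in I,\ T/N\le\eta\le1).
\]
\end{theorem}

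For the last statement, diagonalise $Q^N$ cluster by cluster, with normalised eigenvectors.

\begin{theorem}[Eigenvectors]\label{thm:vectors}
Let $I\subset\Ext$ be a compact interval and $\epsilon>0$. There are $A$ and $W_0$ with the following property. Let $W\ge W_0$, let $I'\subset I$ be an interval of positive length, and let $N=2^kW$ be large. Consider the eigenvectors with eigenvalue in $I'$ on clusters of more than $A$ sites. The expected number of them that violate
\begin{equation}\label{eq:ergodic}
\sum_x|\psi(x)|^2\,\one\big(|\psi(x)|^2>A/N\big)\le\epsilon
\end{equation}
is at most $\epsilon$ times their expected total number.
\end{theorem}

For $\epsilon<1$, Eq. \eqref{eq:ergodic} implies $\sum_x|\psi(x)|^{2q}\asymp N^{1-q}$ for $0<q<1$. In this sense no subinterval of $I$ is a multifractal phase.

We use three standard facts about a Poisson process $\zeta$ of finite intensity $\iota$ \cite{LP}. With $\nabla_oX=X(\zeta+o)-X(\zeta)$, they are the Mecke formula, the Poincar\'e inequality and the perturbation formula:
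\[
\E\sum_{o\in\zeta}h(o,\zeta-o)=\int\E h(o,\zeta)\,\iota(\dif o),\quad
\operatorname{Var}X\le\int\E(\nabla_oX)^2\iota(\dif o),\quad
\frac{\dif}{\dif s}\E X=\int\E\nabla_oX\;\dot\iota_s(\dif o).
\]
The last one holds for bounded $X$ when $s\mapsto\iota_s$ is $C^1$ in total variation.

\section{Stability of the cavity equation}\label{sec:tree}
The block argument produces cavity equations whose solutions vary in space. We handle them by working with sets of laws. The symbol $\co$ denotes the closed convex hull.

\begin{proposition}\label{prop:rigid}
Let $\im z\ge0$, and let $\nu=\Phi_z\nu$ satisfy $\nu(\Hp)>0$. Let $\mathcal N$ be a non-empty compact convex set of laws with $\mathcal N\subset\co\Phi_z(\mathcal N)$ and $\inf_{\nu'\in\mathcal N}\nu'(\Hp)>0$. Then $\mathcal N=\{\nu\}$. If $z$ is real, then also $\nu(\Hp)=\theta$.
\end{proposition}

\begin{proof}
\emph{Coupling.} Let $\Phi$ act on laws of pairs $(w,w')$ by using the same Poisson number and the same $V_j,J_j$ in both components of \eqref{eq:cavity}. Let $\mathcal D_0$ consist of all couplings of $\nu$ with members of $\mathcal N$, and put $\mathcal D_{j+1}=\mathcal D_0\cap\co\Phi(\mathcal D_j)$. By induction, these compact convex sets decrease and their second marginals cover $\mathcal N$. The second marginals of their intersection $\mathcal D$ therefore cover $\mathcal N$, and $\mathcal D\subset\co\Phi(\mathcal D)$. Each member of $\mathcal D$ is a mixture of members of the compact set $\Phi(\mathcal D)$. Hence, for every Borel set $\mathcal A$,
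\begin{equation}\label{eq:sup}
\sup_{\Pi\in\mathcal D}\Pi(\mathcal A)\le\sup_{\Pi\in\mathcal D}\Phi\Pi(\mathcal A).
\end{equation}

\emph{Live and dead pairs.} Call a pair \emph{live} if it lies in $\Hp^2$, and \emph{dead} if $w=w'\in\R$. Suppose $z$ is real. Let $\alpha>0$ be the infimum of $\nu'(\Hp)$ over $\mathcal N\cup\{\nu\}$, and let $\bar\alpha=\sup_{\mathcal D}\Pi(\text{not dead})\ge\alpha$. By \eqref{eq:sup}, $\alpha\ge1-e^{-D\alpha}$ and $\bar\alpha\le1-e^{-D\bar\alpha}$. This forces $\alpha=\bar\alpha=\theta>0$.

So under every $\Pi\in\mathcal D$, and under $\Phi\Pi$, a pair is dead with probability $\delta_0=1-\theta=e^{-D\theta}$ and live otherwise. If $\im z>0$ all pairs are live, and we put $\delta_0=0$. In both cases
\begin{equation}\label{eq:dual}
D\delta_0<1 .
\end{equation}
By Dini's theorem, for each $\delta>0$ there is a compact $\mathcal K\subset\Hp^2$ with $\Phi\Pi(\mathcal K)\ge1-\delta_0-\delta$ for all $\Pi\in\mathcal D$.

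\emph{Hyperbolic distance.} As in \cite{FHS}, put $\gamma(w,w')=|w-w'|^2/(\im w\im w')$ on live pairs. Put $\gamma=0$ on dead pairs. This quantity is unchanged by adding a dead pair, and by passing to
\begin{equation}\label{eq:sigmas}
(\sigma,\sigma')=\Big(\frac{J^2}{V-w},\frac{J^2}{V-w'}\Big).
\end{equation}
For two live pairs, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:convex}
\gamma(s+\sigma,s'+\sigma')\le\frac{\gamma(s,s')\im s+\gamma(\sigma,\sigma')\im\sigma}{\im s+\im\sigma},
\end{equation}
with equality only if $(s-s')/\im s'=(\sigma-\sigma')/\im\sigma'$.

Let $q(t)=\sup_{\mathcal D}\Pi(\gamma>t)$ and $\gamma_*=\inf\{t:q(t)=0\}\in[0,\infty]$. It suffices to show that $\gamma_*=0$. By \eqref{eq:convex}, the output of \eqref{eq:cavity} has $\gamma>t$ only if some input does. The Mecke formula and \eqref{eq:sup} give
\[
q(t)\le D\,q(t)\,p(t),\qquad p(t)=\sup\Prob\big(\gamma(s+\sigma,s'+\sigma')>t\big).
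\]
Here $(s,s')\sim\Phi\Pi$, the pair $(\sigma,\sigma')$ is given by \eqref{eq:sigmas} with independent $V,J$, and the supremum is over $\Pi\in\mathcal D$ and live $(w,w')$ with $\gamma\le\gamma_*$. Suppose $\gamma_*>0$. Then $Dp(t)\ge1$ for $0<t<\gamma_*$. We contradict \eqref{eq:dual} by showing that
\begin{equation}\label{eq:plimit}
\limsup_{t\uparrow\gamma_*}p(t)\le\delta_0 .
\end{equation}

Let first $\gamma_*=\infty$. By \eqref{eq:wegner}, $\sigma$ and $\sigma'$ are tight uniformly in $(w,w')$. Moreover $\gamma(s+\sigma,s'+\sigma')$ is bounded when $(s,s')\in\mathcal K$ and $\sigma,\sigma'$ are bounded. This proves \eqref{eq:plimit}.

Let now $0<\gamma_*<\infty$. If $(s,s')$ and $(w,w')$ are live with $\gamma\le\gamma_*$, then
\begin{equation}\label{eq:strict}
\gamma(s+\sigma,s'+\sigma')<\gamma_*\quad\text{almost surely}.
\end{equation}
This is clear from \eqref{eq:convex} if $w=w'$. Otherwise it holds because
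\[
\frac{\sigma-\sigma'}{\im\sigma'}=\frac{w-w'}{\im w'}\cdot\frac{V-\overline{w'}}{V-w}
\]
is an injective function of $V$. Hence an output with $\gamma=\gamma_*$ almost surely requires real $z$ and exactly one live input, which must have $\gamma=\gamma_*$. Thus $\Phi\Pi(\gamma=\gamma_*)\le D\delta_0\,\Pi(\gamma=\gamma_*)$. By \eqref{eq:sup} and \eqref{eq:dual}, both sides vanish for all $\Pi\in\mathcal D$.

Take near-maximisers for $p(t)$ as $t\uparrow\gamma_*$, and pass to limits $\Pi$ and $(w,w')$. Either $(w,w')$ is live with $\gamma\le\gamma_*$, or $w=w'\in\R\cup\{\infty\}$. In both cases the event $\{(s,s')\in\mathcal K,\ \gamma(s+\sigma,s'+\sigma')\ge\gamma_*\}$ has probability zero in the limit. In the first case this is \eqref{eq:strict}, and in the second it follows from $\Phi\Pi(\gamma=\gamma_*)=0$. The corresponding events with $t$ in place of $\gamma_*$ are closed, so weak convergence gives \eqref{eq:plimit}.
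\end{proof}

\begin{corollary}\label{cor:stable}
The set $\Ext$ is open and $\nu_z$ extends continuously to it. For compact $I\subset\Ext$ and $\epsilon>0$, there is $\delta>0$ with the following property. Let $E\in I$ and $0<\eta_0\le1$. Let $(\mathcal N_\eta)_{\eta_0\le\eta\le1}$ be a Hausdorff-continuous family of non-empty compact convex sets of laws, and suppose that each $\mathcal N_\eta$ lies in the $\delta$-neighbourhood of $\co\Phi_{E+i\eta}(\mathcal N_\eta)$. Then every member of $\mathcal N_\eta$ is within $\epsilon$ of $\nu_{E+i\eta}$.
\end{corollary}

\begin{proof}
Fix $E_0\in\Ext$. The limit points of $\nu_{E_0+i\eta}$ as $\eta\downarrow0$ form a connected set of fixed points of $\Phi_{E_0}$. By Proposition \ref{prop:rigid}, the integral in \eqref{eq:Ext} is positive at exactly one of them. By connectedness it is the only limit point, and we call it $\nu_{E_0}$.

Take $\epsilon$ so small that $\nu'(\Hp)$ is bounded below on the closed $\epsilon$-neighbourhood of $\{\nu_{E_0+i\eta}:0\le\eta\le1\}$. Consider a family as in the statement, for any real $E$ with $|E-E_0|\le\delta$, and put $R(\eta)=\max_{\mathcal N_\eta}d(\cdot,\nu_{E_0+i\eta})$. We claim that $R<\epsilon$ if $\delta$ is small. If not, then along a sequence $\delta\to0$ either $R(1)\ge\epsilon$ or, by continuity, $R(\eta)=\epsilon$ for some $\eta$. A Hausdorff limit of the corresponding sets satisfies the hypotheses of Proposition \ref{prop:rigid} at some $z\in E_0+i[0,1]$. (When $\im z=1$ the lower bound on $\nu'(\Hp)$ is automatic.) But this limit differs from $\{\nu_z\}$, a contradiction.

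Applied to $\mathcal N_\eta=\{\nu_{E+i\eta}\}$, the claim gives openness and continuity. A finite cover of $I$ gives the rest.
\end{proof}

The last assertion of Theorem \ref{thm:tree} is proved in appendix \ref{sec:nonempty}.

\section{Block argument}\label{sec:block}
Fix $z\in\Hp$ and a test function $f\in C^2_c(\Hp)$ with $0\le f\le1$. Constants may depend on $f,\mu,D$ and the laws of $V$ and $J$. They never depend on $z$, on $W$ or on the block.

\subsection{Leads and probes}
Write the potential as $V=v(u)$, where $|v|\le b$ and the \emph{phase} $u$ is uniform on $\R/\Z$. A \emph{configuration} on an interval $B$ of $N$ sites consists of:
\begin{itemize}
\item a phase $u_x$ at each site;
\item finitely many weighted edges, with loops and repetitions allowed;
\item finitely many \emph{leads}, each given by a site and a number $\sigma$ with $\im\sigma\ge0$;
\item a set $P\subset B$ of absorbing sites, called \emph{probes}.
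\end{itemize}
Its matrix is complex symmetric:
\[
H=\sum_x\tilde V_xe_xe_x^T+\sum_{\rm edges}J(e_xe_y^T+e_ye_x^T)-\sum_{\rm leads}\sigma e_xe_x^T,\qquad \tilde V_x=v(u_x)-i\one_P(x).
\]
Put $G=(H-z)^{-1}$ and $w_x=\tilde V_x-1/G_{xx}$. The field $w_x$ depends neither on $u_x$ nor on whether $x\in P$.

To \emph{insert an edge}, draw its weight $J$ and add independent uniform variables to the phases at its two ends. To \emph{insert a lead with field} $w\in\Hc$ at $x$, draw $J$ and a potential $V'$, put $\sigma=J^2/(V'-w)$, and add an independent uniform variable to $u_x$. Insertions commute, and each one resamples the potentials it touches. Resampling does not change the law of $Q$, but it lets us use \eqref{eq:wegner} inside a frozen block.

Divide $B$ into $K$ equal intervals, called \emph{cells}. A \emph{lead intensity} is a family $\Lambda=(\Lambda_x)$ of finite measures on $\Hc$ that is constant on each cell. Let $\xi$ be a configuration without leads or probes. Insert leads whose sites and fields form a Poisson process of intensity $\Lambda$, and make each site a probe independently with probability $\rho$. With $n=\rho N$, set
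\begin{equation}\label{eq:F}
F(\xi,\Lambda,\rho)=\E\frac1N\sum_xf(w_x)=\E X,\qquad X=\frac1n\sum_{p\in P}f(w_p),
\end{equation}
where $\xi$ is held fixed. The quantity we propagate is
\begin{equation}\label{eq:Theta}
\Theta(\xi;K,\lambda,\rho)=\inf\big\{F(\xi,\Lambda,\rho):\ \Lambda_x(\Hc)\le\lambda\text{ for all }x\big\}.
\end{equation}
Two configurations \emph{agree off} $Z\subset B$ if they differ only by phases, leads and probes in $Z$ and by edges with both ends in $Z$.

\begin{lemma}\label{lem:basic}
(a) If two configurations agree off $Z$, then $\sum_{p\in P\setminus Z}\chi(w_p,w_p')\le C|Z|$. Hence $X$, and likewise $F$ and $\Theta$, change by at most $C|Z|/n$.

(b) Inserting a lead with field $w'$ instead of $w$ changes the mean of $X$ over the insertion by at most $C\chi(w,w')^{1/3}/n$.

(c) If $\Lambda_x(\operatorname{supp}f)\ge\lambda_*$ for all $x$, with $0<\lambda_*\le1$, then $|F(\xi,\Lambda,\rho)-F(\xi,\Lambda,\rho')|\le C|\rho-\rho'|/\lambda_*$.
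\end{lemma}

\begin{proof}
Let $\mathsf P$ be a real matrix with $\im(H-z)\le-c\,\mathsf P\mathsf P^T$. For $\psi=G\mathsf P\phi$ we have $c\|\mathsf P^T\psi\|^2\le|\langle\psi,(H-z)\psi\rangle|\le\|\mathsf P^T\psi\|\|\phi\|$. So $\|\mathsf P^TG\mathsf P\|\le1/c$. If the same hypothesis holds for $H'$, and $H-H'$ is supported in $Z\times Z$, then the trace norm satisfies
\begin{equation}\label{eq:rank}
\|\mathsf P^T(G-G')\mathsf P\|_1\le2|Z|/c .
\end{equation}
Also, for bounded $\alpha$, the map $t\mapsto\alpha-1/t$ is Lipschitz from the Euclidean to the chordal metric. Taking for $\mathsf P$ the columns $e_p$, $p\in P\setminus Z$, proves (a).

For (b), use the same $J,V'$ and phase in both insertions. Let $S$ and $S'$ be the restrictions of the two resolvents to $P\times P$. The Ward identity gives
\begin{equation}\label{eq:ward}
\sum_{p\in P}|G_{px}|^2\le\im G_{xx}.
\end{equation}
Hence $\|S-S'\|_1\le|\sigma-\sigma'|(\im G_{xx}\im G'_{xx})^{1/2}$, and also $\|S-S'\|_1\le2$. Averaging over the resampled $V_x$ with \eqref{eq:wegner} leaves $C\min(1,|\sigma-\sigma'|)$. Finally $\E|\sigma-\sigma'|^{1/3}\le C\chi(w,w')^{1/3}$, by Cauchy--Schwarz and \eqref{eq:wegner} with $s=2/3$.

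For (c), couple the probe sets so that their symmetric difference $Z$ has mean size $N|\rho-\rho'|$. A lead with $w\in\operatorname{supp}f$ and $|J|\ge c$ has $\im\sigma\ge c'$ and $|\sigma|\le C$. Thin these leads to a Poisson process with intensity exactly $c''\lambda_*$ per site. Removing one of them, at $x$, leaves the field $\tilde V_x-\sigma-1/G_{xx}$ there. By the Mecke formula, the contribution of $B\setminus Z$ to the difference of the two values of $F$ is at most
\[
\frac{C}{\lambda_*N}\,\E\sum|G_{xx}-G'_{xx}|,
\]
where the sum runs over the thinned leads. Apply \eqref{eq:rank} with one column of $\mathsf P$ for each of them. The sites in $Z$ contribute at most $\E|Z|/N$.
\end{proof}

The infimum in \eqref{eq:Theta} is taken after $\xi$ is known. The next lemma controls what this gains against newly added randomness.

\begin{lemma}\label{lem:uniform}
Let $m\ge\max(n,\lambda N)$. Suppose that $\xi$ is a function of a Poisson process of total intensity at most $m$ and of at most $m$ further independent variables. Suppose also that adding a point or changing a variable alters $\xi$ on a bounded number of sites. Then, with the supremum over the intensities in \eqref{eq:Theta},
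\[
\E\sup_\Lambda|F(\xi,\Lambda,\rho)-\E F(\xi,\Lambda,\rho)|\le C(Km/n)^2n^{-1/20}.
\]
\end{lemma}

\begin{proof}
We may assume $n\ge1$. Take an $n^{-1/4}$-net of $\Hc$ with $Cn^{1/2}$ points. Move each field to the net, and round the total intensity of each pair (cell, net point) down to an integer. By Lemma \ref{lem:basic}(a,b), this changes $F$ by at most $C(mn^{-1/12}+Kn^{1/2})/n$, for every $\xi$. At most $\exp(CKn^{1/2}\log(m+2))$ intensities remain.

Given the number of Poisson points, $F$ has differences bounded by $C/n$. Its conditional mean is $C/n$-Lipschitz in that number. By McDiarmid's inequality \cite{BLM}, the expected maximal deviation over the remaining intensities is at most $C[mKn^{1/2}\log(m+2)]^{1/2}/n$. Each of these errors satisfies the stated bound.
\end{proof}

\subsection{Trading edges for leads}
An \emph{edge intensity} is a symmetric function $\kappa\ge0$ on $B^2$ that is constant on products of cells. Let $\xi_\kappa$ be obtained from $\xi$ by inserting a Poisson process of edges with intensity $\kappa$ on ordered pairs. No assumption is made on $\xi$.

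\begin{lemma}\label{lem:trade}
Let $m\ge n$ and $m\ge\sum_x\Lambda_x(\Hc)+2\sum_{x,y}\kappa_{xy}$. There are laws $\nu_{s,y}$ on $\Hc$, for $0\le s\le1$ and $y\in B$, such that the quantities
\[
\Lambda^s_x=\Lambda_x+2\int_0^s\sum_y\kappa_{xy}\nu_{t,y}\,\dif t,\qquad F_s=\frac1N\sum_y\nu_{s,y}(f)
\]
satisfy $F_0=\E F(\xi_\kappa,\Lambda,\rho)$, $F_1=F(\xi,\Lambda^1,\rho)$ and
\[
|F_s-F_0|\le C(Km/n)^2(\rho+n^{-1/20})\qquad(0\le s\le1).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: interpolation.} Let $\zeta_s$ be $\xi$ with edges of intensity $(1-s)\kappa$, leads of intensity $\Lambda^s$ and probes of density $\rho$. Let $\nu_{s,y}$ be the law of $w_y$ in $\zeta_s$. This law is Lipschitz in the intensities for the total variation norm. Picard iteration therefore solves the resulting equation for $\Lambda^s$. The solution is constant on cells, and $F_s=\E X(\zeta_s)$.

Fix $s$ and two cells $\Delta,\Delta'$, possibly equal. Write $\zeta=\zeta_s$ and $n_0=n/K$, and let $\nu_\Delta$ be the average of $\nu_{s,x}$ over $\Delta$. Choose $x\in\Delta$ and $y\in\Delta'$ uniformly and independently. Let $\nabla_{xy}$ insert the edge $xy$. Let $\nabla_x$ insert a lead at $x$ with field drawn from $\nu_{\Delta'}$, and $\nabla_y$ a lead at $y$ with field drawn from $\nu_\Delta$. By the perturbation formula, it suffices to show that
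\begin{equation}\label{eq:goal}
n\,\big|\E[\nabla_xX+\nabla_yX-\nabla_{xy}X]\big|\le C\big[\rho+(\sqrt m/n_0)^{1/10}\big].
\end{equation}
The left side is bounded by Lemma \ref{lem:basic}(a). So we may assume $\sqrt m\le n_0$, which implies $n_0\ge1$.

\emph{Step 2: reduction to probes.} For distinct $x,y\in P$, let $Y_{xy}(\zeta)$ be the change of $nX$ when these two probes are removed and the edge $xy$ is inserted. Let $Y_x(\zeta,w)$ be its change when the probe $x$ is replaced by a lead with field $w$. Let $\Psi_x(w)$ be the mean of $Y_x(\zeta,w)$ over the insertion. By Lemma \ref{lem:basic}, all of these are bounded, and $\Psi_x$ is uniformly $1/3$-H\"older.

Let $\zeta^x$ and $\zeta^{xy}$ be $\zeta$ with $x$, respectively $x$ and $y$, added to $P$. Outside an event of probability $2\rho+1/n_0$, the sites $x,y$ are distinct and not in $P$. In that case
\[
n\nabla_{xy}X=Y_{xy}(\zeta^{xy})+n[X(\zeta^{xy})-X(\zeta)],\qquad n\nabla_xX=Y_x(\zeta^x,w)+n[X(\zeta^x)-X(\zeta)],
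\]
and similarly for $y$.

For fixed $x$, the law of $\zeta^x$ has density $\one_P(x)/\rho$ with respect to that of $\zeta$. After averaging over $x$, the density is $|P\cap\Delta|/n_0$, which is within $n_0^{-1/2}$ of $1$ in $L^1$. So the means of $n[X(\zeta^{xy})-X(\zeta^x)]$ and $n[X(\zeta^y)-X(\zeta)]$ differ by $O(n_0^{-1/2})$. The bracketed terms therefore cancel in \eqref{eq:goal} up to this error. Up to $O(\rho+n_0^{-1/2})$, what remains is
\begin{equation}\label{eq:remain}
\E\Big[\frac1{n_0}\sum_x\nu_{\Delta'}(\Psi_x)+\frac1{n_0}\sum_y\nu_\Delta(\Psi_y)-\frac1{n_0^2}\sum_{x\ne y}Y_{xy}(\zeta)\Big].
\end{equation}
From here on, $x$ ranges over $P\cap\Delta$ and $y$ over $P\cap\Delta'$.

\emph{Step 3: an edge acts as two leads.} Let $S=G|_{P\times P}$. It is symmetric and $\|S\|\le1$. We have $nX=\sum_ph_p(S_{pp})$, where $h_p(t)=f(\tilde V_p-1/t)$, extended by zero, is bounded in $C^2(\mathbb C)$. Write its differential at $S_{pp}$ as $\operatorname{Re}(d_p\,\dif t)$. Put $R=S\operatorname{diag}(d_p)S$, so that $\|R\|\le C$.

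Let $V'_x,V'_y$ be the resampled potentials and $J$ the weight of the new edge. Replacing the two probes by the edge adds to $H$ the $2\times2$ block
\[
U=\begin{pmatrix}V'_x-\tilde V_x&J\\J&V'_y-\tilde V_y\end{pmatrix}.
\]
Let $\mathsf s$ be the restriction of $S$ to $\{x,y\}$, and $\mathsf s^0$ its diagonal part. Put
\[
\mathsf t=U(1+\mathsf sU)^{-1},\qquad \mathsf t^0=U(1+\mathsf s^0U)^{-1},\qquad \mathfrak d=\det(1+\mathsf s^0U).
\]
For $p\ne x,y$, the edge changes $S_{pp}$ by
\begin{equation}\label{eq:change}
-\mathsf t_{xx}S_{px}^2-\mathsf t_{yy}S_{py}^2-2\mathsf t_{xy}S_{px}S_{py}.
\end{equation}

Couple this with the replacement of the probe $x$ alone by a lead with field $w_y$, using the new potential $V'_x$ and $\sigma=J^2/(V'_y-w_y)$. That replacement changes $S_{pp}$ by exactly $-\mathsf t^0_{xx}S_{px}^2$. Indeed it has rank one, and it turns $S_{xx}$ into
\[
(V'_x-w_x-\sigma)^{-1}=\big[((\mathsf s^0)^{-1}+U)^{-1}\big]_{xx}=S_{xx}-\mathsf t^0_{xx}S_{xx}^2 .
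\]
Treat $y$ in the same way. We claim that
\begin{equation}\label{eq:pointwise}
|Y_{xy}(\zeta)-Y_x(\zeta,w_y)-Y_y(\zeta,w_x)|\le C\min(1,\mathsf e_{xy}|\mathfrak d|^{-2}),
\end{equation}
where
\[
\mathsf e_{xy}=|S_{xy}|+|R_{xy}|+\sum_{p\in P}|S_{px}S_{py}|\,(|S_{px}|+|S_{py}|).
\]

Since $|\mathfrak d|\le C$, the claim is trivial unless $|S_{xy}|\le c|\mathfrak d|$ for a small constant $c$. Then $\|\mathsf t\|,\|\mathsf t^0\|\le C|\mathfrak d|^{-1}$ and $\|\mathsf t-\mathsf t^0\|\le C|S_{xy}||\mathfrak d|^{-2}$. The columns of $S$ have norm at most one, so we may replace $\mathsf t$ by $\mathsf t^0$ in \eqref{eq:change}. Call the resulting three terms $\alpha_1,\alpha_2,\alpha_3$. At $t=S_{pp}$, Taylor's formula gives
\[
h_p(t+\alpha_1+\alpha_2+\alpha_3)-h_p(t+\alpha_1)-h_p(t+\alpha_2)+h_p(t)
=\operatorname{Re}(d_p\alpha_3)+O\Big(|\alpha_1\alpha_2|+|\alpha_3|\sum_j|\alpha_j|\Big).
\]
Summed over $p\ne x,y$, the linear terms are $O((|R_{xy}|+|S_{xy}|)|\mathfrak d|^{-1})$. The remainders are covered by the last part of $\mathsf e_{xy}$. Finally, the lost terms $h_x(S_{xx})$ and $h_y(S_{yy})$ cancel on the left of \eqref{eq:pointwise}, and each lead changes the term of the other probe by $O(|S_{xy}|^2|\mathfrak d|^{-1})$. This proves \eqref{eq:pointwise}.

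The determinant is
\[
\mathfrak d=(1+S_{xx}(V'_x-\tilde V_x))(1+S_{yy}(V'_y-\tilde V_y))-J^2S_{xx}S_{yy}.
\]
It is affine in each of $V'_x,V'_y$, and it is never the zero polynomial, even when $S_{xx}S_{yy}=0$. Its parameters range over a bounded set, so its largest coefficient is bounded below. Two applications of \eqref{eq:wegner} give $\E_{V'_x,V'_y}|\mathfrak d|^{-1/2}\le C$. The mean of \eqref{eq:pointwise} over the insertion is therefore at most $C\mathsf e_{xy}^{1/4}$.

The rows of $S$ and $R$ are bounded in $\ell^2$. Thus, for fixed $x$,
\[
\sum_y\Big(|S_{xy}|+|R_{xy}|+\sum_p|S_{px}|^2|S_{py}|\Big)\le C|P\cap\Delta'|^{1/2},
\]
and the symmetric bound holds for fixed $y$. So $\E\,n_0^{-2}\sum_{x,y}\mathsf e_{xy}\le Cn_0^{-1/2}$. By H\"older's inequality, we may replace $Y_{xy}$ in \eqref{eq:remain} by $\Psi_x(w_y)+\Psi_y(w_x)$ at a cost $Cn_0^{-1/8}$. Restoring the terms $x=y$ costs $C/n_0$.

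\emph{Step 4: averaging the fields.} It remains to compare $\hat\nu=n_0^{-1}\sum_y\delta_{w_y}$ with its mean $\nu_{\Delta'}$ on the random functions $\Psi_x$, and to do the same for $\Delta$. Take a partition of unity on $\Hc$ of mesh $\delta$, made of $C\delta^{-2}$ functions $\phi$ with Lipschitz constants $C/\delta$. By Lemma \ref{lem:basic}(a), one edge, lead or probe changes $\hat\nu(\phi)$ by at most $C/(\delta n_0)$. The Poincar\'e inequality and its Bernoulli analogue give $\operatorname{Var}\hat\nu(\phi)\le Cm/(\delta n_0)^2$.

The supremum of $|(\hat\nu-\nu_{\Delta'})(\Psi)|$ over a bounded set of $1/3$-H\"older functions therefore has $L^2$ norm at most $C(\delta^{1/3}+\delta^{-3}\sqrt m/n_0)$. The factor $|P\cap\Delta|/n_0$ is bounded in $L^2$. Choosing $\delta=(\sqrt m/n_0)^{3/10}$ proves \eqref{eq:goal}.
\end{proof}

\subsection{Finite-size criterion}
If the system is delocalised, the new leads of Lemma \ref{lem:trade} absorb, and can take over from some of the probes. This allows the probe density to decrease as edges are added.

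\begin{proposition}\label{prop:step}
Let $0<\rho'\le\rho\le\lambda\le1$ and $\lambda'\ge0$. Suppose that $\kappa_{xy}\ge\omega/N>0$ and $2\sum_y\kappa_{xy}\le\lambda-\lambda'$ everywhere. Then, for every $\xi$,
\[
\E\,\Theta(\xi_\kappa;K,\lambda',\rho')\ge\Theta(\xi;K,\lambda,\rho)-C\sqrt{\rho/\omega}-C(K\lambda/\rho')^2\big(\rho+(\rho'N)^{-1/20}\big).
\]
\end{proposition}

\begin{proof}
Write $\Theta=\Theta(\xi;K,\lambda,\rho)$. Let $\varepsilon$ be a constant multiple of the last error term that bounds the errors of Lemmas \ref{lem:uniform} and \ref{lem:trade}, for $m=\lambda N$ and every probe density $r\in[\rho',\rho]$. Put $\tau=\sqrt{\rho/\omega}+2\varepsilon$. We may assume $\tau\le1$. Fix $\Lambda$ of mass at most $\lambda'$ per site, and consider the continuous function $h(r)=\E F(\xi_\kappa,\Lambda,r)$.

Apply Lemma \ref{lem:trade} at density $r$. The intensity $\Lambda^1$ has mass at most $\lambda$ per site, so $F(\xi,\Lambda^1,\rho)\ge\Theta$. In particular $h(\rho)\ge\Theta-\varepsilon$. If $h(r)\ge\tau$, then $F_s\ge\tau/2$ for all $s$, and so $\Lambda^1_x(\operatorname{supp}f)\ge\omega\tau$ at every site. Lemma \ref{lem:basic}(c) then gives
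\[
h(r)\ge F(\xi,\Lambda^1,r)-\varepsilon\ge\Theta-\frac{C\rho}{\omega\tau}-\varepsilon\ge\Theta-C'\tau,
\]
where we take $C'\ge1$.

Suppose $\Theta>(C'+1)\tau$. Then $h(\rho)>\tau$, and $h$ cannot take the value $\tau$. Hence $h>\tau$ on $[\rho',\rho]$, and $h(\rho')\ge\Theta-C'\tau$. In the opposite case $h(\rho')\ge0\ge\Theta-(C'+1)\tau$. Both bounds are uniform in $\Lambda$. Lemma \ref{lem:uniform}, applied to the new edges only, exchanges the infimum with the expectation.
\end{proof}

We now choose the scales. Put $a=\mu(1-\mu)/400$, $a'=a(1-\mu)/2$, and
\begin{equation}\label{eq:scales}
K_k=2^{\lfloor ak\rfloor},\qquad\lambda_k=C_12^{-(\mu-2a)k},\qquad\rho_k=2^{-(\mu+a')k},\qquad r_k=\frac{\mu D}{18W}\,2^{-(1+\mu)k},
\end{equation}
where $C_1$ is a large constant. By \eqref{eq:g}, $1/g_{xy}\ge r_k$ for $|x-y|\le2^{k+1}W$. Let $\xi_k$ be the model on $2^kW$ sites with the rates $1/g_{xy}$ lowered to $1/g_{xy}-r_k$. The withheld edges will supply the lower bound on $\kappa$ at later steps. Set
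\[
\Theta_k(z)=\E\,\Theta(\xi_k;K_k,\lambda_k,\rho_k).
\]

\begin{proposition}[Finite-size criterion]\label{prop:criterion}
There are $k_1,C,c>0$ such that, for all $W\ge1$, $k_0\ge k_1$ and $T\ge4$,
\[
\liminf_{N\to\infty}\ \inf_{E\in\R,\ T/N\le\eta\le1}\big[\nu^N_z(f)-\Theta_{k_0}(z)\big]\ge-C(2^{-ck_0}+T^{-c}).
\]
\end{proposition}

\begin{proof}
\emph{Doubling a block.} Let $N=2^{k+1}W$ and $K=K_{k+1}$, with $k$ large. Place independent copies of $\xi_k$ on the two halves of $B$, and call their union $\xi$. To reach $\xi_{k+1}$, the rates must be raised by $r_k-r_{k+1}$ within each half and by $1/g_{xy}-r_{k+1}$ across. Let $2\kappa$ be the minimum of this increment on each product of cells. Distinct cells contain sites at distance at least $N/K$, so
\[
c\,2^{-\mu k}\le N\kappa_{xy}\le CK^22^{-\mu k}.
\]
For large $C_1$, Proposition \ref{prop:step} therefore applies with $(\lambda,\rho)=(\lambda_k,\rho_k)$, $(\lambda',\rho')=(\lambda_{k+1},\rho_{k+1})$ and $\omega=c2^{-\mu k}$. We have $K\lambda/\rho'\le C2^{4ak}$. Because $\mu<1$, we also have $\rho'N\ge c2^{(1-\mu)k/2}$. The error is at most
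\[
C2^{-a'k/2}+C2^{8ak}\big(2^{-\mu k}+2^{-(1-\mu)k/40}\big)\le C2^{-a'k/2}.
\]
Each cell at level $k+1$ is a union of cells at level $k$. So $\Theta(\xi;K,\lambda_k,\rho_k)$ is at least the average of the level-$k$ values of the two halves.

To obtain the law of $\xi_{k+1}$ from $\xi_\kappa$, insert the part of the increment not included in $2\kappa$, and discard loops and repeated edges. The phases remain uniform and independent of the weighted graph. We estimate the number of these changes.

The two cells adjacent to the midpoint contribute at most $CW^\mu(N/K)^{1-\mu}$ further edges in mean. For $j\ge2$, there are at most $j$ pairs of cells at separation $j$ across the midpoint. On each, $1/g$ oscillates by at most $Cj^{-1}W^\mu(jN/K)^{-1-\mu}$. Summing over $j$, the mean number of further edges is at most $CW^\mu(N/K)^{1-\mu}\le CN2^{-(\mu+2a')k}$. The mean number of discarded $\kappa$-edges is at most $C(1+D)N\max\kappa\le C$. By Lemma \ref{lem:basic}(a), all these changes cost $C2^{-a'k}$. Thus
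\begin{equation}\label{eq:monotone}
\Theta_{k+1}(z)\ge\Theta_k(z)-C2^{-a'k/2}.
\end{equation}

\emph{Reaching the level spacing.} Now fix $N=2^kW$, and restore the withheld rate $r_k$ by halves, using a single cell. Put
\[
\lambda^{(j)}=2^{-j}r_kN,\qquad m_j=\lambda^{(j)}N,\qquad\rho^{(0)}=\rho_k,\qquad\rho^{(j)}=\lambda^{(j)}m_j^{-a}\quad(j\ge1).
\]
For large $k$ we have $\rho^{(1)}\le\rho^{(0)}\le\lambda^{(0)}\le\lambda_k$. In particular $\E\,\Theta(\xi_k;1,\lambda^{(0)},\rho^{(0)})\ge\Theta_k(z)$.

Pass from $j$ to $j+1$ by Proposition \ref{prop:step} with $2\kappa=2^{-j-1}r_k$, discarding loops and repetitions as before. For $j\ge1$ the error is at most $C(m_j^{-a/2}+m_j^{2a}\lambda^{(j)})$. For $j=0$ there is an additional $C2^{-a'k/2}$. Stop at the first $j$ with $m_j\le\sqrt T$. Since $m_0^{2a}\lambda^{(0)}\le CW^{2a}2^{-(\mu-2a)k}$, the errors sum to $CT^{-a/4}+o(1)$ as $k\to\infty$ with $W$ and $T$ fixed.

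In the final configuration take $\Lambda=0$, remove the probes and add the remaining edges. This gives $Q^N$ and affects at most $C\sqrt T$ sites in mean. By \eqref{eq:rank} with $\mathsf P=1$ and $c=\eta$, the cost is $C\sqrt T/(N\eta)\le CT^{-1/2}$. Summing \eqref{eq:monotone} from $k_0$ completes the proof.
\end{proof}

\subsection{The initial scale}
\begin{proposition}\label{prop:initial}
For compact $I\subset\Ext$,
\[
\liminf_{k\to\infty}\ \liminf_{W\to\infty}\ \inf_{E\in I,\ 0<\eta\le1}\big[\Theta_k(z)-\nu_z(f)\big]\ge0 .
\]
\end{proposition}

\begin{proof}
Fix $k$ and put $N=2^kW$. The configuration $\xi_k$ is a function of $N$ phases and of a Poisson process of time-marked edges, of which the earliest on each pair is kept. Lemma \ref{lem:uniform} applies with $m=CN$, and its error tends to zero as $W\to\infty$. It therefore suffices to bound $\E F(\xi_k,\Lambda,\rho_k)$ from below, uniformly over deterministic $\Lambda$. We make two modifications first.

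The potentials are now i.i.d. and independent of the edges, leads and probes. Since $\partial_zG=G^2$, Eqs. \eqref{eq:ward} and \eqref{eq:wegner} give
\[
|\partial_\eta\E X|\le\frac Cn\sum_y\E\im G_{yy}\le C/\rho_k .
\]
So we may raise $\eta$ to $\max(\eta,\rho_k^2)$ at a cost $C\rho_k$. By Corollary \ref{cor:stable}, the corresponding change in $\nu_z(f)$ also tends to zero as $k\to\infty$.

Next, place an independent copy of the model on $\Z\setminus B$. Join it to $B$ by the edges of length at most $kW$, with their usual rates. There are at most $CkW$ of these in mean. Lemma \ref{lem:basic}(a) extends to infinite volume by appendix \ref{sec:degree}, so the cost is $Ck/(2^k\rho_k)$. This tends to zero as well.

Let now $W\to\infty$, along a subsequence on which $\Lambda$ and $z$ converge. The neighbourhood of a site with $x/W\to t$ converges in law to a Poisson tree with types in $\R$, for almost every $t$. A vertex of type $t$ has children of intensity $D\tilde\varphi(t,s)\,\dif s$, where
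\[
0\le\tilde\varphi(t,s)\le\varphi(t-s),\qquad\sup_t\int\big(\varphi(t-s)-\tilde\varphi(t,s)\big)\dif s\le Ck^{-\mu}.
\]
It carries a lead with probability at most $\lambda_k$, and a probe with probability at most $\rho_k$. By appendix \ref{sec:degree}, the law of $w_x$ converges to the law $\nu'_{t,z}$ of the root field.

By the tree recursion, for every $t$ and every $z\in\Hp$, the law $\nu'_{t,z}$ is within $C(k^{-\mu}+\lambda_k+\rho_k)$ in total variation of
\[
\Phi_z\Big(\int\varphi(t-s)\,\nu'_{s,z}\,\dif s\Big).
\]
The sets $\mathcal N_\eta=\co\{\nu'_{t,E+i\eta}:t\in\R\}$ are Hausdorff-continuous for $\rho_k^2\le\eta\le1$, because $|\partial_zG_{xx}|\le\eta^{-2}$. Corollary \ref{cor:stable} shows that $\sup_td(\nu'_{t,z},\nu_z)\to0$ as $k\to\infty$, uniformly in $\Lambda$ and in the values of $z$ considered. Averaging over $t\in[0,2^k]$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
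Given finitely many test functions and a tolerance, choose $k_0$ and $T$ large, then $W$, then $N$. Propositions \ref{prop:criterion} and \ref{prop:initial} give $\nu^N_z(f)\ge\nu_z(f)$ up to that tolerance, uniformly in the stated range of $z$.

Suppose the theorem fails. Running through a countable dense family of test functions, we obtain a sequence with $W\to\infty$, $N/W\to\infty$ and spectral parameters tending to some $z\in I+i[0,1]$. Along it the laws converge to a limit $\bar\nu\ne\nu_z$ that dominates $\nu_z|_{\Hp}$.

If $\im z>0$, then $\nu_z(\Hp)=1$, which is a contradiction. If $z$ is real, let $\nu^{\rm fin}$ be the law of the root field at $z$, restricted to finite trees. It has mass $1-\theta$ and is carried by $\R\cup\{\infty\}$. Both $\bar\nu$ and $\nu_z$ dominate it, by local convergence and because the field of a finite tree is a rational function of $z$. So both dominate $\nu^{\rm fin}+\nu_z|_{\Hp}$, which has mass one by Proposition \ref{prop:rigid}. This is again a contradiction.
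\end{proof}

\section{Localisation transition}\label{sec:LT}
\subsection{Extended case}
\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
In Theorem \ref{thm:local}, let $N\to\infty$ and then $\eta\downarrow0$. For $W\ge W_0(I,\epsilon)$ we obtain
\begin{equation}\label{eq:boundary}
d\big(\text{law of }w_0(E+i0),\nu_E\big)\le\epsilon\quad\text{for almost every }E\in I.
\end{equation}
For small $\epsilon$ it follows that $\im G_{00}(E+i0)>0$ with positive probability. By ergodicity, almost surely some site has this property. Such a site cannot belong to a finite cluster. As $\Ext$ is open, we may assume that $I$ has positive measure, so $\mathcal C_\infty$ exists.

The property spreads along edges. If $x$ and $y$ are neighbours, then $G_{xy}(i\eta)\sim J_{xy}\eta^{-2}$ as $\eta\to\infty$, so $G_{xy}\not\equiv0$. It is a linear combination of Herglotz functions, so its boundary values are finite and non-zero for almost every $E$. Fix such an energy and suppose $\im G_{xx}>0$. Adding $t\in\R$ to $V_x$ replaces $G_{yy}$ by
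\[
G_{yy}-\frac{t\,G_{xy}^2}{1+tG_{xx}} .
\]
This moves injectively along a circle in the closed upper half-plane, so it is real for at most one $t$. Since $V_x$ has a density, $\im G_{yy}>0$ almost surely on the event $\im G_{xx}>0$.

By uniqueness of $\mathcal C_\infty$ and Fubini's theorem, the set
\[
Z_y=\{E\in I:\ w_y(E+i0)\text{ does not exist in }\Hp\}
\]
is almost surely Lebesgue null for every $y\in\mathcal C_\infty$. It does not depend on $V_y$. The integral over $V_y\in\R$ of the spectral measure at $y$ is Lebesgue measure \cite{SW}, so $Z_y$ almost surely has spectral measure zero. On $I\setminus Z_y$, the limit $G_{yy}(E+i0)$ is finite with positive imaginary part. The singular part therefore vanishes on $I$, and the density is positive almost everywhere on $I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
By \eqref{eq:wegner}, the function $h(w)=\E\sqrt{\im(V-w)^{-1}}$ extends continuously by zero to the boundary of $\Hc$. We have $M_W(E)=\E h(w_0(E+i0))$ and $M_\infty(E)=\lim_{\eta\downarrow0}\nu_{E+i\eta}(h)$. So the $M_W$ are uniformly bounded, and \eqref{eq:boundary} gives convergence almost everywhere on $\Ext$.

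Let $\mathcal P_\eta$ be the Poisson kernel. By Jensen's inequality and local convergence,
\[
(\mathcal P_\eta*M_W)(E)\le\E\sqrt{\im G_{00}(E+i\eta)}\longrightarrow\nu_{E+i\eta}(h)\qquad(W\to\infty).
\]
For $E\notin\Ext$, the right side tends to zero with $\eta$. Every weak-$*$ limit of $M_W$ thus vanishes almost everywhere outside $\Ext$. Since $M_W\ge0$, its integral over any bounded part of $\R\setminus\Ext$ tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vectors}]
Let $\delta>0$. By compactness, there is a test function $f$ with $\nu_{E+i\eta}(f)\ge\theta-\delta$ for all $0\le\eta\le1$ and all $E$ in a neighbourhood of $I$. Theorem \ref{thm:local} gives $T$ such that $\nu^N_z(f)\ge\theta-2\delta$ there at $\eta=T/N$, for large $W$ and $N$.

Choose $A$ so that $\im w>2T/A$ on $\operatorname{supp}f$, and so that the tree has more than $A$ vertices with probability at most $\theta+\delta$. Let $x$ be a uniform site, and let $\mathcal B$ be the event that its cluster has more than $A$ sites. For large $W$ we have $\Prob(\mathcal B)\le\theta+2\delta$.

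If $f(w_x)\ne0$ then $\im G_{xx}\ge c$. Off $\mathcal B$, this confines $E$ to a set of measure $CA\sqrt\eta$. So, with $I''$ the $\eta$-neighbourhood of $I'$,
\begin{equation}\label{eq:smallim}
\int_{I''}\Prob(\mathcal B,\ \im w_x\le2T/A)\,\dif E\le\int_{I''}\E[\one_{\mathcal B}(1-f(w_x))]\,\dif E\le4\delta|I'|+o(1).
\end{equation}

Suppose $\psi$ has eigenvalue $E_\psi\in I'$ and $|\psi(x)|^2>A/N$. For $|E-E_\psi|\le\eta$, it contributes at least $|\psi(x)|^2/(2\eta)>A/(2T)$ to $\im G_{xx}$. Also $\im G_{xx}\le1/\im w_x$. Consequently
\[
\sum_{E_\psi\in I'}|\psi(x)|^2\,\one(|\psi(x)|^2>A/N)\le\int_{I''}\im G_{xx}\,\one(\im w_x\le2T/A)\,\dif E .
\]
Average first over $V_x$ with \eqref{eq:wegner}, then use \eqref{eq:smallim}. The left sides of \eqref{eq:ergodic}, summed over the eigenvectors considered, have mean at most $C\delta N|I'|$ for large $N$. Here $C$ depends only on the density of $V$.

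By local convergence, the expected number of these eigenvectors is at least $N(\pi^{-1}\int_{I'}M_W^2-o(1))$. By \eqref{eq:boundary}, this exceeds $c_IN|I'|$ for large $W$ and $N$, with $c_I>0$ independent of $\delta$. Markov's inequality, with $\delta\le c_I\epsilon^2/C$, finishes the proof.
\end{proof}

\subsection{Localised case}
We use fractional moments \cite{AM}, treating the vertices of large degree separately.

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Fix the weighted graph and two sites $o,y$. For a finite set $S\not\ni y$, let $G^S$ be the resolvent with $S$ removed. Put $u_S(x)=\E_V|G^S_{xy}|^{1/2}$, with $u_S=0$ on $S$. By \eqref{eq:wegner}, $u_S(y)\le C$. For $x\notin S\cup\{y\}$ and $|E|>b$ we have two bounds:
\[
u_S(x)\le(|E|-b)^{-1/2}\sum_{x'\sim x}u_S(x'),\qquad u_S(x)\le C\sum_{x'\sim x}u_{S\cup\{x\}}(x').
\]
The first is the resolvent equation at $x$. The second follows from $G^S_{xy}=-G^S_{xx}\sum_{x'}J_{xx'}G^{S\cup\{x\}}_{x'y}$ by averaging over $V_x$.

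Let $C_0$ be as in Lemma \ref{lem:degree}. Choose $d_0$ so that $Cj\le e^{-2+j/C_0}$ for $j>d_0$. Then choose $E_*$ so that $d_0(E_*-b)^{-1/2}\le e^{-2}$, and let $|E|>E_*$. Starting from $u_\emptyset(o)$, iterate the first bound at sites of degree at most $d_0$ and the second at the others, stopping at $y$.

The resulting walks leave each site of degree greater than $d_0$ at most once. By Lemma \ref{lem:degree}, for large $\ell$, a walk of $\ell$ steps has weight at most $e^{-\ell}$ times its probability under simple random walk. Since $u_S\le\eta^{-1/2}$, the remainder of the iteration tends to zero. Summing over $y$ bounds $\sum_y\E_V|G_{oy}|^{1/2}$ uniformly in $\eta$.

By monotone convergence, $\sup_\eta\sum_y|G_{oy}(E+i\eta)|^2$ is almost surely finite for each $|E|>E_*$. This is the Simon--Wolff criterion \cite{SW}, which implies that the spectral measure at $o$ is almost surely pure point on that set.

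Finally, suppose $\mathcal C_\infty$ exists. By the Harris inequality and ergodicity, it contains sites with arbitrarily many edges of weight $|J|\ge c$. So $\|Qe_x\|$ is unbounded on it.
\end{proof}

\section{Conclusion}
For every $\mu\in(0,1)$, spread-out sparse long-range matrices with regular diagonal disorder inherit the extended phase of the Poisson tree as $W$ grows [section \ref{sec:LT}]. In this class, sparseness does not push the threshold below $\mu=1$. The proof combines the stability of the cavity equation [section \ref{sec:tree}] with a finite-size criterion that holds for every $W$ [section \ref{sec:block}].

Several questions remain. Outside $\Ext$ and below $E_*$, we have shown that the order parameter vanishes as $W\to\infty$, but not that the spectrum is pure point at finite $W$. We therefore do not prove that the two spectral types meet at isolated energies. Our verification of the criterion needs large $W$. The proof also uses the diagonal disorder, so it does not cover the Beta ensemble of \cite{CRBL} or the model simulated in \cite{SPED}. Finally, Theorem \ref{thm:local} stops at a large multiple of the level spacing, and leaves the level statistics open.

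\appendix
\section{Degrees and local convergence}\label{sec:degree}
Both lemmas apply to the graph of section \ref{sec:definition}, to its subgraphs, and to Poisson trees, with or without types, whose mean offspring is at most $D$.

\begin{lemma}\label{lem:degree}
There is $C_0=C_0(D)$ with the following property. Almost surely, for each vertex $o$ and all large $\ell$, every connected set of at most $\ell$ vertices containing $o$ has total degree at most $C_0\ell$.
\end{lemma}

\begin{proof}
The expected number of subtrees with $j$ vertices containing $o$ is at most $(4D)^{j-1}$. Given that one is present, the number of other edges meeting it is dominated by a Poisson variable of mean $Dj$. For large $C_0$, a Chernoff bound and a sum over $j\le\ell$ bound the probability of failure by $e^{-\ell}$. Apply the Borel--Cantelli lemma.
\end{proof}

\begin{lemma}\label{lem:unique}
Almost surely, for every diagonal $\Sigma$ with $\im\Sigma\ge\eta>0$, the equation $(Q-\Sigma)\psi=0$ has no non-zero solution in $\ell^2$.
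\end{lemma}

\begin{proof}
Give the edge $xy$ the length $1/\max(\deg x,\deg y)$. By Lemma \ref{lem:degree} and Cauchy--Schwarz, a self-avoiding path of $\ell$ steps from $o$ has length at least $c\ell$ for large $\ell$. So $\vartheta=(1-\operatorname{dist}(o,\cdot)/R)_+$ has finite support. The imaginary part of $\langle\vartheta\psi,(Q-\Sigma)\psi\rangle=0$ gives
\[
\eta\sum_x\vartheta_x|\psi_x|^2\le\sum_{\text{edges }xy}|\vartheta_x-\vartheta_y||\psi_x\psi_y|\le\|\psi\|^2/R .
\]
Letting $R\to\infty$ shows that $\psi$ vanishes on the cluster of $o$.
\end{proof}

Taking $\Sigma=i$ proves essential self-adjointness. Next, suppose that a sequence of systems converges locally to such a system. Leads and probes are allowed, and $\eta$ is bounded below. The vectors $Ge_o$ are bounded in $\ell^2$, and each pointwise limit solves the limiting resolvent equation. By Lemma \ref{lem:unique} that solution is unique. Hence $G_{oo}$ and $w_o$ converge. The same argument constructs the infinite-volume resolvent as a limit of finite-volume ones.

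\section{Existence of the extended phase on the tree}\label{sec:nonempty}
For adjacency operators, absolutely continuous spectrum on Poisson trees of large degree is due to Arras and Bordenave \cite{AB}. We give a short argument that allows weights and a potential.

Put $D'=D\,\E J^2$. For $z\in\Hp$, let
\[
Y=\E\frac{\im\Gamma}{1+|\Gamma|^2}=\E\frac{\im w}{1+|V-w|^2}>0 .
\]
Let $\Gamma_1$ be an independent copy of $\Gamma$. Eq. \eqref{eq:cavity}, the Mecke formula and Cauchy--Schwarz give
\[
Y\ge D\,\E\frac{J^2\im\Gamma_1}{1+|\Gamma^{-1}-J^2\Gamma_1|^2}\ge D'\,Y\,\E\frac1{2+|\Gamma|^{-2}} .
\]
Hence $\Prob(|\Gamma(E+i0)|>1)\le3/D'$ for almost every $E$.

We use two classical facts about the Stieltjes transform of a positive measure of mass $m$ \cite{PSZ}. The set where its boundary value exceeds $t$ in modulus has Lebesgue measure at most $Cm/t$. If the measure is singular, this set has measure exactly $2m/t$ (Boole's equality).

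Suppose $\Ext=\emptyset$. Then the root spectral measure is almost surely singular, so $\{E:|\Gamma(E+i0)|>1\}$ has measure $2$. Let $L\ge4$. The part of the spectral measure in $[-L/2,L/2]$ contributes at most $1/2$ to $|\Gamma|$ when $|E|>L$. The remaining part has mean mass at most $4(b^2+D')/L^2$. Taking expectations,
\[
2\le\frac{6L}{D'}+\frac{C(b^2+D')}{L^2},
\]
with an absolute constant $C$. For $L=D'/6$, this is false once $D'\ge C_*(1+b)$. This completes the proof of Theorem \ref{thm:tree}.

\end{document}
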